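# Value of Planning in Bayesian Stopping: How far can a myopic policy go?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A Bayesian decision-maker does two things: she *updates* her beliefs on past data, and she *plans* for what future data will teach her. Updating is cheap and planning is expensive. How much is lost by doing only the first?

AmaniHamedani, Aouad, Işık and Saberi [1] raise this question for optimal stopping in their *Mixture of Worlds* model. They show that a prior over finitely many i.i.d. distributions allows a competitive ratio above $1/e$. As a way to use the posterior more directly, they propose studying *myopic* policies, which act on the current posterior and disregard its future evolution.

We show that the standard myopic policies do not even reach $1/e$. In the worst case over finite priors their ratio is at most

$$1-\ln 2\approx 0.3069,$$

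so their guarantee is worse than that of the secretary rule, which uses no prior at all. One construction gives this bound for the frozen-belief dynamic program, for QMDP, for hindsight optimization, and for a class of policies containing all three.

The bound is tight for this class: we find its exact value at every horizon, and a myopic policy that attains it. We also prove that QMDP and hindsight optimization are $0.3$-competitive, which determines their ratios to within $0.007$.

We then examine two natural repairs. If QMDP is preceded by $\alpha n$ steps of exact Bayesian planning, then it asymptotically reaches $1/e$ *if and only if* $\alpha\ge 1-1/e$. Multiplying any of our four myopic thresholds by a constant never reaches $1/e$.

## 2. THE MODEL: MYOPIA IN A MIXTURE OF WORLDS

An *instance* consists of distributions $\mathcal P_1,\dots,\mathcal P_k$ on $[0,\infty)$ and a prior $\pi$. A hidden world $I\sim\pi$ generates $X_1,\dots,X_n$ i.i.d. from $\mathcal P_I$. A policy stops at a time $\sigma$ and earns $X_\sigma$. Its ratio is $\mathbb E[X_\sigma]/\mathbb E[M]$, where $M=\max_tX_t$ and $0<\mathbb E[M]<\infty$. We write $\mathrm{CR}_n$ for the infimum of this ratio over instances with horizon $n$ and any finite $k$.

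Ties are broken by independent uniform tags, which are observed with the values. The resulting order is $\succ$, and a *record* is a value that beats all earlier ones. Let $\mathcal F_t$ be the information at time $t$, let $\pi_t$ be the posterior, and let $Z_t=\max_{v>t}X_v$, with $Z_n=0$. Finally, $V_m(\mathcal P)$ is the optimal stopping value for $m$ draws from a known $\mathcal P$.

A threshold process $\theta$ defines the policy that stops at the first $t$ with $X_t\ge\theta_t$. We consider four myopic thresholds.

| Policy | Threshold | How it values the future |
|---|---|---|
| Frozen belief | $\theta^F_t=V_{n-t}\big(\sum_i\pi_t(i)\mathcal P_i\big)$ | The posterior never changes again |
| QMDP | $\theta^Q_t=\sum_i\pi_t(i)V_{n-t}(\mathcal P_i)$ | The world is revealed at once |
| Hindsight | $\theta^H_t=\mathbb E[Z_t\mid\mathcal F_t]$ | The best remaining value is collected |
| Upgrade | $\theta^U_t=\mathbb E[Z_t\mathbf 1\{Z_t\succ X_t\}\mid\mathcal F_t]$ | That value counts only if it beats $X_t$ |

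The first two are optimal when $k=1$. Let $\mathcal M$ be the class of policies, possibly randomized, that never accept a value below $\min\{\theta^F_t,\theta^Q_t,\theta^H_t,\theta^U_t\}$. It contains these four policies, all averages of their thresholds, and every rule that switches among them.

The *$d$-step lookahead* threshold is $\theta^{(d)}_t=\sup\mathbb E[X_\sigma\mid\mathcal F_t]$. The supremum is over stopping times $t<\sigma\le n$ that may use $I$ in decisions after time $t+d$, and $\theta^{(d)}_n=0$. Thus $\theta^{(0)}=\theta^Q$, while $\theta^{(d)}_t$ is the Bayes-optimal threshold when $t+d\ge n-1$.

**Related Work:** With no bound on $k$, the best possible ratio is $1/e$ [9, 10]. The advantage over $1/e$ found in [1] was improved to $\Omega(k^{-2})$ in [2], and Fischer and Schewior [11] showed that the optimal advantage is $k^{-2/3+o(1)}$. These impossibility results apply to all policies, so they cannot go below $1/e$. The approximation scheme of [2] uses posterior thresholds, but randomizes their scale and mixes them with a baseline algorithm.

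Frozen beliefs [8], QMDP [12] and hindsight optimization [7] are standard heuristics, and the last two are based on information relaxations [4]. To our knowledge, their competitive ratios in this model have not been studied.

## 3. MYOPIC POLICIES: VALUE OF THE POSTERIOR ALONE

Define

$$\gamma_n=\frac1n\sum_{t=1}^n\Big(2-\frac nt\Big)^+=1-\sum_{i=\lfloor n/2\rfloor+1}^{2\lfloor n/2\rfloor}\frac1i .$$

This sequence is nonincreasing and tends to $1-\ln2$. Already $\gamma_8=307/840<1/e$.

THEOREM 1. *Fix $n\ge2$.*

*(a) For every $\varepsilon>0$ there is an instance, with finitely many worlds and values, on which every policy in $\mathcal M$ has ratio at most $\gamma_n+\varepsilon$.*

*(b) The upgrade policy has ratio at least $\gamma_n$ on every instance, and indeed on every nonnegative exchangeable sequence with $0<\mathbb E[M]<\infty$.*

The next result shows that the same construction is nearly the worst case for QMDP and hindsight optimization.

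THEOREM 2. *For all $n$ and $d\ge0$, the hindsight policy and the $d$-step lookahead policy have $\mathrm{CR}_n\ge0.3$. In particular, for both hindsight and QMDP,*

$$0.3\le\inf_n\mathrm{CR}_n\le1-\ln2 .$$

The hard instance combines three ideas. First, almost all the value of a world lies in a rare jackpot, as in [9]. Second, the worlds are nested, as in [1, 3], with geometric levels as in [11]. A myopic policy then accepts a record only when, weighting worlds by value, it is more likely than not to be the jackpot. So far, this makes the policy wait until time $n/2$.

Third, we use Shamir's secret sharing [14] to let the samples *certify* some jackpots without ever exposing a false one. An uncertified record becomes less credible as time passes. We tune the rate of certification so that such a record always stays just below the threshold.

### 3.1 The Hard Instance

Fix $n$ and numbers $1\ge u_1\ge\dots\ge u_n\ge0$. The other parameters are $b\in(0,1)$, an integer $K$, a prime $q>n$, and a large $L$. Put $\eta=L^{-1/2}$.

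We let $L\to\infty$, then $q,K\to\infty$, then $b\to1$. The symbol $o(1)$ refers to this iterated limit with $n$ and $(u_t)$ fixed. It is uniform over the histories and policies considered. All polynomials are over $\mathbb F_q$ and have degree below $n$.

**Worlds.** A world is a triple $(j,g,h)$, generated from three independent choices:

- $j\in[K]$ has probability proportional to $L^{-j}$;
- $g$ is a uniform polynomial;
- $f$ is a uniform polynomial of degree below $D$, where $D\in\{0,\dots,n\}$ satisfies $\Pr(D\ge t)=u_t$, and $f=0$ if $D=0$.

Set $h=g-f$. Note that $h$ is uniform.

**Samples.** A sample has a *level* and a *label* $(z,y,p)$. Here $z$ is uniform in $\mathbb F_q$, $y=h(z)$, and $p$ is a polynomial.

- With probability $\eta$ the sample is a *jackpot*. Its level is $j$ and $p=g$.
- Otherwise it is *ordinary*. Then $p$ is a fresh uniform polynomial and the level is $\max\{j-1-\Delta,0\}$, where $\Pr(\Delta=i)=(1-b)b^i$ for $i\ge0$.

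A sample of level $\ell$ has value $L^\ell(1+\xi)$, where $\xi\in[0,1/L]$ encodes the label injectively. The value therefore reveals both level and label.

A history of length $t$ is a *candidate at level* $\ell\ge1$ if its last sample has level $\ell$ and all earlier levels are lower. A candidate is *interior* if $\ell\le K-\sqrt K$. It is *uncertified* if $z_1,\dots,z_t$ are distinct and no polynomial of degree below $t-1$ takes the value $p_t(z_v)-y_v$ at $z_v$ for every $v\le t$.

The *plain instance* has no labels and sets $\xi=0$. There we put $u_t=1$ and regard every candidate as uncertified. We will repeatedly use the weights

$$w_i(t)=(1-b)b^{it-1},\qquad \sum_{i=1}^{K-\ell}w_i(t)=\frac1t+o(1)\quad\text{for }\ell\le K-\sqrt K. \tag{1}$$

LEMMA 1. *Suppose $u_t>0$. At an uncertified interior candidate of length $t$, each of the four myopic thresholds satisfies*

$$\frac{\theta_t}{X_t}=\frac{n-t}{t\,u_t}+o(1).$$

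*Moreover, $\theta^{(d)}_t/X_t\ge (n-d-t)/(t u_t)-o(1)$.*

*Proof.* Let $\ell$ be the level. Either $j=\ell$ and only the last sample is a jackpot, or $j>\ell$ and all samples are ordinary.

First compare the likelihoods of the labels, given distinct $z_1,\dots,z_t$. If $j>\ell$, the vector $(y_v,p_v)_{v\le t}$ is uniform. If $j=\ell$, then $p_1,\dots,p_t$ are uniform and independent of $f$, and $p_t(z_v)-y_v=f(z_v)$. Given $D\ge t$, the vector is again uniform. Given $D<t$, the history cannot be uncertified. Hence the observed labels are $u_t$ times as likely when $j=\ell$.

Next compare the levels. Passing from $j=\ell$ to $j=\ell+i$ multiplies the probability of each of the first $t-1$ levels by $b^i$. It changes the probability of the last from $\eta$ to $(1-\eta)(1-b)b^{i-1}$. Therefore

$$\frac{\Pr(j=\ell+i\mid\mathcal F_t)}{\Pr(j=\ell\mid\mathcal F_t)}=\frac{(1-\eta)\,w_i(t)}{\eta L^i u_t}.$$

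Since $\eta L\to\infty$, we obtain, as $L\to\infty$,

$$\Pr(j>\ell\mid\mathcal F_t)\to0,\qquad \eta L^i\Pr(j=\ell+i\mid\mathcal F_t)\to\frac{w_i(t)}{u_t}. \tag{2}$$

Put $m=n-t$. All four thresholds are at most $m\,\mathbb E[X_{t+1}\mid\mathcal F_t]$. Given $j$, a sample has mean $(1+o(1))\eta L^j$. The case $j=\ell$ contributes only $O(\eta)X_t$, so (1) and (2) give the upper bound.

For the lower bound, waiting for a jackpot in a world with $j>\ell$ earns $(1-o(1))m\eta L^j$, and that jackpot beats $X_t$. By (1) and (2), this handles $\theta^Q,\theta^H,\theta^U$. Skipping $d$ samples first handles $\theta^{(d)}$.

For $\theta^F$, consider accepting the first draw of level above $\ell$. Under the frozen distribution such a draw has probability $\delta\le\Pr(j>\ell\mid\mathcal F_t)=o(1)$. This rule earns at least

$$m(1-\delta)^m\sum_{i\ge1}\eta L^{\ell+i}\Pr(j=\ell+i\mid\mathcal F_t),$$

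and (1) and (2) apply again. ∎

For a policy, let $a_{t,j}$ be the probability that $\sigma=t$, given $j$ and given that the first jackpot arrives at time $t$. Put $a_t=\frac1K\sum_ja_{t,j}$.

LEMMA 2. *The ratio of any policy is at most $\frac1n\sum_ta_t+o(1)$.*

*Proof.* Given $j$, the expected maximum is at least $(1-o(1))n\eta L^j$. The expected reward is at most

$$\Big(1+\frac1L\Big)L^j\Big(\frac1L+n^2\eta^2+\eta\sum_ta_{t,j}\Big).$$

The three terms cover ordinary samples, sequences with several jackpots, and the first jackpot. The first two are $o(\eta)$. Averaging over the prior cancels the factor $L^j$. ∎

*Proof of Theorem 1(a).* We treat lookahead $d<n$ at the same time, taking $d=0$ for the class $\mathcal M$. For $\varepsilon\in(0,1)$, choose

$$u_t=\min\Big\{1,\;(1-\varepsilon)\frac{(n-d-t)^+}{t}\Big\}.$$

When $u_t>0$, Lemma 1 puts the threshold at an uncertified interior candidate at no less than $(1/(1-\varepsilon)-o(1))X_t$. So the candidate is rejected.

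Suppose the first jackpot arrives at time $t$. Then the history is a candidate at level $j$. It is uncertified with probability at least $u_t(1-t^2/q)(1-1/q)$, and it is interior for all but an $o(1)$ fraction of the indices $j$. Thus $a_t\le1-u_t+o(1)$, which also holds when $u_t=0$. By Lemma 2, the ratio is at most

$$\frac{d+(n-d)\gamma_{n-d}}{n}+\varepsilon+o(1). \tag{3}$$

Since $\varepsilon$ is arbitrary, the case $d=0$ proves the claim. ∎

### 3.2 A Matching Myopic Policy

The guarantees below split the reward into a threshold and a surplus, in the tradition of [13]. An analogous decomposition for the optimal policy appears in [11].

*Proof of Theorem 1(b).* Let $T$ be the position of the $\succ$-largest value. Put

$$B_t=\mathbb E[M\mathbf 1\{T=t\}\mid\mathcal F_t],\qquad R_t=\mathbb E[M\mathbf 1\{T>t\}\mid\mathcal F_t].$$

Then $B_t\le X_t$ and $R_t\le\theta^U_t$, with $R_t=\theta^U_t$ at records. Let $S_t=B_t-R_t$ if $X_t$ is a record and $t>n/2$, and let $S_t=0$ otherwise.

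Before stopping we have $S_t\le0$. At the stopping time, $X_\sigma\ge\max\{B_\sigma,R_\sigma\}\ge S_\sigma+R_\sigma$. Since $S_v\le B_v$, we also have $R_t\ge\mathbb E[\sum_{v>t}S_v\mid\mathcal F_t]$. Hence $\mathbb E[X_\sigma]\ge\sum_t\mathbb E[S_t]$.

By exchangeability, the relative order is uniform and independent of $M$. For $t>n/2$, it follows that

$$\mathbb E[S_t]=\Big(\frac1n-\frac1t\cdot\frac{n-t}n\Big)\mathbb E[M]=\frac1n\Big(2-\frac nt\Big)\mathbb E[M].$$

Summing over $t$ gives $\gamma_n\mathbb E[M]$. ∎

### 3.3 QMDP and Hindsight

These policies may reject the maximum because many slightly smaller values remain. We recover that loss from non-records near the end of the horizon.

LEMMA 3. *Every nonnegative integrable exchangeable sequence satisfies*

$$\sum_t\mathbb E[(X_t-\theta^H_t)^+]\ge0.3\,\mathbb E[M].$$

*Proof.* As in [5], attach arrival times to the observations by sorting $n$ independent uniform points of $[0,1]$. Put $c=1/7$, $s_1=1/2$, and $s_r=c/r$ for $r\ge2$. *Mark* an observation if it has rank $r$ among those seen so far and arrives after time $1-s_r$.

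A mark depends only on $\mathcal F_t$ and the independent arrival times. The sum in the lemma is therefore at least

$$\mathbb E\sum_{t\text{ marked}}(X_t-Z_t). \tag{4}$$

Condition on the sorted values. Their arrival times are i.i.d. uniform, and (4) is linear in the sorted vector. That vector is a nonnegative combination, with total weight $M$, of vectors consisting of $j$ ones followed by zeros. So it suffices to bound (4) below by $0.3$ for each such vector.

Let $N\sim\mathrm{Bin}(j,1-s)$ count the ones present at time $1-s$. Fix a set of items and one of its members. The density of the event that this member arrives at $1-s$ and completes exactly this set equals the probability of the set divided by $1-s$. Thus rank $r$ contributes at least

$$\int_0^{s_r}\frac{\Pr(N\ge r)-\Pr(N<j)}{1-s}\,ds .$$

The numerator equals $(1-s)^j-\Pr(N<r)$ for $r\le j$, and $-\Pr(N<j)$ for $r>j$. Hence (4) is at least $G_j-\Lambda_j$, where

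$$G_j=\frac1j\sum_{r=1}^j\big(1-(1-s_r)^j\big),\qquad \Lambda_j=\sum_{r\ge1}\int_0^{s_r}\frac{\Pr(N<\min\{r,j\})}{1-s}\,ds .$$

For $r\ge2$ we use $1/(1-s)\le14/13$.

**The case $j=1$.** Writing $s/(1-s)=s+s^2/(1-s)$ gives

$$G_1-\Lambda_1\ge1-\ln2-\frac{c^2}2(\zeta(2)-1)-\frac{14c^3}{39}(\zeta(3)-1)>0.30685-0.00659-0.00022>0.3 .$$

**The loss for $j\ge2$.** We split the sum defining $\Lambda_j$ into three parts.

- Rank $1$ contributes at most $2^{-j}/(j+1)$.
- For $r\ge j$, use $\Pr(N<j)\le js$ and $\sum_{r\ge j}r^{-2}\le1/(j-\frac12)$.
- For $2\le r<j$, put $i=j-r+1\ge2$. Then $\Pr(N<r)\le\binom jis^i\le(rs)^i$. These ranks contribute at most $\frac{14}{13}\sum_{i\ge2}c^{i+1}/6<0.0007$.

Together,

$$\Lambda_j\le\frac{2^{-j}}{j+1}+\frac{j}{91(j-\frac12)}+0.0007. \tag{5}$$

**The cases $2\le j\le5$.** Direct evaluation of $G_j$ and (5) gives:

| $j$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
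| $G_j\ge$ | 0.44 | 0.40 | 0.37 | 0.35 |
| $\Lambda_j\le$ | 0.10 | 0.05 | 0.03 | 0.02 |

**The case $j\ge6$.** Here (5) gives $\Lambda_j<0.015$. Let $\phi(x)=1-e^{-cj/x}$, with $\phi(0)=1$. Then $jG_j\ge e^{-cj}-2^{-j}+\sum_{r=1}^j\phi(r)$. With $\{x\}$ denoting the fractional part, the trapezoid formula reads

$$\sum_{r=1}^j\phi(r)=\int_0^j\phi(x)\,dx-\frac{e^{-c}}2+\int_0^j\frac{\{x\}(1-\{x\})}2\,\phi''(x)\,dx .$$

We have $\phi''<0$ only on $(0,cj/2)$, where it integrates to $-4e^{-2}/(cj)$. So the last term is at least $-e^{-2}/(2cj)>-0.474/j$.

The series for the exponential integral, with Euler's constant $\gamma_E$, gives

$$\frac1j\int_0^j\phi=\int_0^1(1-e^{-c/x})\,dx\ge c(1-\gamma_E-\ln c)+\frac{c^2}2-\frac{c^3}{12}>0.3483 .$$

By convexity, $e^{-cj}\ge e^{-3/2}(\frac52-cj)\ge0.5578-0.0319j$. Combining these estimates,

$$jG_j\ge0.3164\,j+\big(0.5578-0.4335-0.474/j-2^{-j}\big)\ge0.3164\,j .$$

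Thus $G_j-\Lambda_j>0.3$ in every case. ∎

*Proof of Theorem 2.* Let $\theta$ be $\theta^H$ or $\theta^{(d)}$. Then $\theta_t\le\theta^H_t$ and

$$\theta_{t-1}\ge\mathbb E[\max\{X_t,\theta_t\}\mid\mathcal F_{t-1}].$$

For $\theta^H$ this is Jensen's inequality. For $\theta^{(d)}$, the planner at time $t-1$ can compare $X_t$ with $\theta_t$ and then either stop or follow the plan made at time $t$.

Backward induction gives $\theta_t\ge\mathbb E[\sum_{v>t}(X_v-\theta_v)^+\mid\mathcal F_t]$. The surplus is zero before $\sigma$, so

$$\mathbb E[X_\sigma]=\mathbb E[(X_\sigma-\theta_\sigma)+\theta_\sigma]\ge\sum_t\mathbb E[(X_t-\theta_t)^+]\ge\sum_t\mathbb E[(X_t-\theta^H_t)^+].$$

Lemma 3 completes the proof. ∎

## 4. REPAIRING MYOPIA: VALUE OF PLANNING

One might hope that a little lookahead closes the gap to $1/e$. In fact, the lookahead must cover about 63% of the horizon.

THEOREM 3. *Consider the $d$-step lookahead policy as $n\to\infty$ with $d/n\to\alpha\in[0,1]$.*

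*(a) If $\alpha\ge1-1/e$, then $\liminf\mathrm{CR}_n\ge1/e$.*

*(b) If $\alpha<1-1/e$, let $\tau\in(1/e,1-\alpha)$ solve $\ln(1+\alpha/\tau)+1/(\tau+\alpha)=2$. Then*

$$\limsup\mathrm{CR}_n\le\min\{\,1-(1-\alpha)\ln2,\ \tau\ln(1/\tau)\,\}<1/e .$$

In particular, lookahead $o(n)$ leaves the barrier at $1-\ln2$.

A cheaper repair is to discount the threshold. The factor $1/(e-1)$ is tempting, since on the plain instance it moves the cutoff from $n/2$ to $n/e$. This too fails.

THEOREM 4. *Fix $\lambda>0$ and $\theta\in\{\theta^F,\theta^Q,\theta^H,\theta^U\}$. The policy with threshold $\lambda\theta_t$ has $\limsup_n\mathrm{CR}_n<1/e$.*

Both impossibility proofs use the fact that policies on the plain instance obey the secretary linear program of [6]. Let $\Pr^0_j$ denote the law given $j$ and given that there are no jackpots. Put

$$A_t=\frac1K\sum_j\Pr{}^0_j(\sigma\ge t),\qquad W_r=r\sum_{i=r}^{n-1}\frac1i .$$

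LEMMA 4. *On the plain instance, if $1\le r<n$ and $\sum_{i=r+1}^{n-1}1/i\le1$, then every policy satisfies*

$$\sum_{t>r}a_t+W_r\sum_{t\le r}\frac{a_t}t\le W_r+o(1).$$

*In particular, $\frac1n\sum_ta_t\le1/e+O(1/n)+o(1)$.*

*Proof.* Take a candidate of length $v$ at level $\ell$. Its probability under $\Pr^0_{\ell+i}$ is $w_i(v)$ times its probability in world $\ell$ given a first jackpot at time $v$. Summing over candidates and using (1),

$$\frac1K\sum_j\Pr{}^0_j(\sigma=v)\ge\frac{a_v}v-o(1).$$

Since $a_t\le A_t$, this gives $a_t+\sum_{v<t}a_v/v\le1+o(1)$.

For each $t>r$, multiply this inequality by $\omega_t=1-\sum_{i=t}^{n-1}1/i\ge0$, and sum. The identities $\sum_{t>v}\omega_t=W_v$ and $\omega_v+W_v/v=1$ give the first claim. For $n\ge3$, the smallest admissible $r$ has $W_r\ge r$ and $W_r=n/e+O(1)$. This gives the second. ∎

### 4.1 Lookahead

*Proof of Theorem 3(a).* Let $C_t$ be the Bayes-optimal value of continuing after time $t$. Put $r=\max\{n-d,\lceil n/e\rceil\}$, so that $r/n\to1/e$.

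If the policy stops at $t\le r$, it earns $X_t\ge\theta^{(d)}_t\ge C_t\ge\mathbb E[C_r\mid\mathcal F_t]$. Otherwise it acts Bayes-optimally after time $r$, and earns $C_r$ in conditional expectation. Hence $\mathbb E[X_\sigma]\ge\mathbb E[C_r]$.

The secretary rule that skips $r$ values shows that $\mathbb E[C_r]\ge(W_r/n)\mathbb E[M]$. Finally, $W_r/n\to1/e$. ∎

*Proof of Theorem 3(b).* The first bound follows from (3).

The left side of the equation for $\tau$ is strictly decreasing. At $1/e$ it equals $1+\ln\rho+1/\rho>2$, where $\rho=\alpha+1/e<1$. At $1-\alpha$ it equals $1-\ln(1-\alpha)<2$. So $\tau$ exists and is unique.

Use the plain instance, and consider an interior candidate at level $\ell$ and time $t\le n-d$. The planner may accept the first value of level above $\ell$ during the next $d$ steps, and afterwards wait for a jackpot.

In world $\ell+i$, this plan passes over samples $t+1,\dots,v$ with probability at least $(1-\eta)^nb^{i(v-t)}$, for $t\le v\le t+d$. Since $w_i(t)b^{i(v-t)}=w_i(v)$, equations (1) and (2) yield

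$$\frac{\theta^{(d)}_t}{X_t}\ge\sum_{v=t}^{t+d-1}\frac1v+\frac{n-t-d}{t+d}-o(1)\ge\ln\Big(1+\frac dt\Big)+\frac n{t+d}-1-o(1).$$

Fix $\tau'\in(1/e,\tau)$ and put $r=\lfloor\tau'n\rfloor$. For large $n$, this lower bound exceeds $1$ at every $t\le r$. So $a_t=o(1)$ at those times. By Lemmas 2 and 4, $\mathrm{CR}_n\le W_r/n$, which tends to $\tau'\ln(1/\tau')$. Now let $\tau'\uparrow\tau$. ∎

### 4.2 Rescaling

*Proof of Theorem 4.* Put $\tau=\lambda/(1+\lambda)$. For a small $\mu\ge0$, let $\kappa=\lambda/(1-\lambda\mu)$ and $\tau'=\kappa/(1+\kappa)=\tau+O(\mu)$.

In the plain instance, independently replace each sample with probability $\mu/n$ by a *decoy* of value $\kappa n\eta L^j$. For large $L$, a decoy reveals $j$. Histories without decoys have the same posterior as before.

Given $j$, a sample now has mean at most $(1+\kappa\mu+o(1))\eta L^j$. Also, $\lambda(1+\kappa\mu)=\kappa$ and $\theta_t\le(n-t)\mathbb E[X_{t+1}\mid\mathcal F_t]$. Therefore the policy accepts every decoy. At a decoy-free interior candidate, the proof of Lemma 1 gives

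$$\lambda\Big(1-\frac\mu n\Big)\frac{n-t}t-o(1)\le\frac{\lambda\theta_t}{X_t}\le\kappa\,\frac{n-t}t+o(1).$$

The decisions on decoy-free histories define a policy for the plain instance. Let $a_t$ and $A_t$ refer to that policy. It rejects interior candidates before time $\tau n-O(1)$, so $a_t=o(1)$ at those times. It accepts interior candidates after time $\tau'n$.

For $\sqrt K\le j\le K-\sqrt K$, the levels under $\Pr^0_j$ are distinct and positive with probability $1-o(1)$. On that event, reaching time $t>1$ requires the best of the first $t-1$ samples to occur by time $\tau'n$. Hence

$$a_t\le A_t\le\min\Big\{1,\frac{\tau'n}{t-1}\Big\}+o(1).$$

As in Lemma 2, measure rewards in units of $n\eta L^j$ and average uniformly over $j$. The ratio is then at most

$$\frac{\frac1n\sum_te^{-\mu(t-1)/n}(a_t+\kappa\mu A_t)}{1-\mu/n+\kappa(1-e^{-\mu})}+o(1). \tag{6}$$

If $\tau\ne1/e$, take $\mu=0$. As $n\to\infty$, the bound (6) is at most $\tau\ln(1/\tau)<1/e$.

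Now suppose $\tau=1/e$, so that $\lambda=1/(e-1)$. Split the coefficient of $a_t$ into $e^{-\mu}$ and the nonnegative remainder $e^{-\mu(t-1)/n}-e^{-\mu}$. Apply Lemma 4 to the first part and the pointwise bounds to everything else. As $n\to\infty$, the numerator of (6) is at most

$$\tau(1-\mu)+\mu\int_\tau^1(1-x)\frac\tau x\,dx+\lambda\mu\int_0^1\min\Big\{1,\frac\tau x\Big\}dx+O(\mu^2).$$

The two integrals equal $\tau^2$ and $2\tau$. The denominator tends to $1+\lambda\mu+O(\mu^2)$. So the ratio is at most

$$\tau+\mu\tau(\lambda+\tau-1)+O(\mu^2).$$

Since $\lambda+\tau<0.95$, this is below $1/e$ for small $\mu>0$. ∎

### 4.3 Future Work

We conjecture that QMDP and hindsight have ratio exactly $1-\ln2$, but Theorem 2 leaves a gap of just under $0.007$. For the frozen-belief policy we have proved only impossibility results. Our instances use many worlds, and it would be useful to know how few suffice to push these policies below $1/e$. Finally, our results do not cover rollout policies, which value the future by an implementable rule.
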